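\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\title{Lookahead Without Coordination:\\
A Small-Step Sum Rule for Smooth Convex--Concave Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pole analysis on bilinear games gives the condition $\alpha<(k-1)/k$ for
Lookahead when both players share one horizon $k$ and one averaging weight
$\alpha$. We find the condition for players who share neither hyperparameters,
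synchronization times, nor optimizer, and we prove it for nonlinear games.
We consider learning rules that are linear in the player's past gradients,
with exponentially fading transients and periodic nonnegative long-run
weights. The deciding quantity is the sum $\kappa$ of the two players'
low-frequency \emph{phase leads}. If $\kappa>0$ and the step sizes are small,
play with exact gradients converges on every unconstrained smooth
convex--concave game with a saddle point, and the gradient norm of the
\emph{last} iterate decays at the tight rate $O(1/\sqrt{t})$. If $\kappa<0$,
small steps diverge on the game $xy$. One of the two leads may be negative.
For Lookahead over gradient descent the condition is
$(k_x-1)/\alpha_x+(k_y-1)/\alpha_y>k_x+k_y$. The theorem also covers momentum,
optimism, delays and alternation. With three players, such compensation fails.
\end{abstract}

\section{Introduction}

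Training a generative adversarial network means running two optimizers against
each other. Gradient descent (GD) spirals outward in this situation, even when
the game is bilinear. Lookahead~\cite{zhang,lamm} is a cheap remedy: after
every $k$ steps, a player keeps only a fraction $\alpha$ of the displacement
made during those steps.

Sanyal and Chavdarova~\cite{source} studied how to select $k$ and $\alpha$
together. They observed that on a bilinear game each player oscillates in its
own parameter space, a quarter period apart from the other. They derived a
transfer function for each player from a high-resolution differential equation
(HRDE), and its poles gave the condition
\begin{equation}\label{eq:bg}\tag{BG-Cond}
\alpha<\frac{k-1}{k}.
\end{equation}
They suggested that the approach extends to other algorithms and beyond linear
operators.

Although this viewpoint treats the players separately, \eqref{eq:bg} has them
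run the same algorithm in lockstep. So do the standard last-iterate guarantees
for nonlinear games. In practice, two networks are often given different step
sizes, momenta and update frequencies, and independent learners have no reason
to synchronize. We therefore ask:
\begin{center}
\emph{If each player picks its own learning rule, do their frequency responses
decide whether play converges on nonlinear games?}
\end{center}
For linear rules with small steps they do, apart from a borderline case. Each
response enters through one number, the time by which it runs ahead of exact
integration of the gradient. Only the sum $\kappa$ of the two numbers matters.

\paragraph{Contributions.}
All results concern unconstrained games, exact gradients and sufficiently small
constant step sizes.
\begin{itemize}
\item For the linear rules of Definition~\ref{def:lead}, we prove that
$\kappa>0$ gives convergence on all smooth convex--concave games with a saddle
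point, with a tight $O(1/\sqrt t)$ last-iterate rate. If $\kappa<0$, play
diverges on $xy$ (Theorem~\ref{thm:main}). No second derivatives are assumed.
\item We obtain the player-specific form of \eqref{eq:bg}
(Corollary~\ref{cor:la}). The players may synchronize at unrelated times and
may change their horizons adaptively within a fixed range. A single Lookahead
player with $\alpha<(k-1)/(k+1)$ stabilizes an opponent who runs plain GD.
\item We show that compensation is a two-player phenomenon. Among three
Lookahead players, one negative lead can cause divergence however large the
other two leads are (Proposition~\ref{prop:three}).
\end{itemize}

\paragraph{Related works.}
Lookahead with shared hyperparameters was analyzed locally and on bilinear
games in~\cite{lamm,ha}. Pethick et al.~\cite{pethick} treat Lookahead over GD
for $k=2$, and for general $k$ on cocoercive operators. Sanyal et
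al.~\cite{mola} state a result for monotone operators and shared $(k,\alpha)$,
with a rate for the averaged iterate. HRDEs and frequency-domain tools for
games are developed in~\cite{lu,hrde,anag}.

The last-iterate rate $O(1/\sqrt t)$ is known when both players run
extragradient or both run optimistic gradient~\cite{glg,gtg,coz}. It is optimal
for a broad class of stationary methods~\cite{golowich}. Those proofs apply to
all monotone operators, for which our theorem is false
(\S\ref{sec:three}).

For bilinear games, asymmetric parameters, negative momentum and delays are
treated in~\cite{zhangyu,gidel,fujimoto}. For nonlinear games, convergence is
known for particular schemes, including mixtures of optimistic
algorithms~\cite{hsieh}, a primal--dual method~\cite{apd} and negative
momentum~\cite{swa}. We know of no earlier criterion for general pairs of
rules, and of no last-iterate rate for them.

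Two ingredients of our proof have precedents. Adding the payoff to the squared
distance is familiar from alternating and primal--dual
methods~\cite{bailey,apd}. The first step of Lemma~\ref{lem:rect} is the
transportation formula for enlargements of monotone operators~\cite{bss}.

\section{Preliminaries}

Norms are Euclidean. The letter $p\in\{x,y\}$ names a player and $\bar p$ its
opponent. Superscripts $x$ and $y$ denote the two blocks of a vector.

\paragraph{Problem.} We study
\begin{equation}\label{eq:cc}\tag{CC}
\min_{x\in\R^{d_x}}\ \max_{y\in\R^{d_y}}\ f(x,y),
\end{equation}
where $f$ is convex in $x$, concave in $y$, has an $L$-Lipschitz gradient, and
has a saddle point $z^\star$. We write $z=(x,y)$ and
$F=(\nabla_xf,-\nabla_yf)$. The saddle points are the zeros of $F$. The scalar
bilinear game is
\begin{equation}\label{eq:bil}\tag{BG}
f(x,y)=\omega xy,\qquad 0<\omega\le L .
\end{equation}

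\paragraph{Optimization methods.}
In round $t=0,1,\dots$ the players play $z_t$, and player $p$ observes the
block $g_t^p$ of $g_t=F(z_t)$. A \emph{linear rule} with step size $\gamma_p>0$
has the form
\begin{equation}\label{eq:rule}\tag{LR}
z^p_t=z^p_0-\gamma_p\sum_{0\le s<t}w^p(t,s)\,g^p_s ,
\end{equation}
with real weights. GD has $w\equiv1$. Methods with memory start from rest,
meaning that gradients before round $0$ count as zero. We use the norms
\[
\|g\|_\Gamma^2=\gamma_x\|g^x\|^2+\gamma_y\|g^y\|^2,\qquad
\|z\|_{\Gamma^{-1}}^2=\|x\|^2/\gamma_x+\|y\|^2/\gamma_y .
\]

A \emph{Lookahead} player divides time into cycles. Within a cycle it takes GD
steps of size $\eta$. At the end of the cycle it replaces its point $\tilde x$
by $x+\alpha(\tilde x-x)$, where $x$ is the point at which the cycle began.
Let $\sigma_t\le t$ be the first round of the current cycle. Then Lookahead is
\eqref{eq:rule} with $\gamma=\alpha\eta$ and
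\begin{equation}\label{eq:la}\tag{LA}
w(t,s)=1\quad(s<\sigma_t),\qquad w(t,s)=1/\alpha\quad(\sigma_t\le s<t).
\end{equation}

\paragraph{Laplace transform.}
Suppose that $w(t,s)=w_{t-s}$ and $w_j\to1$ exponentially fast. At complex
frequency $\zeta$, the transfer function of the rule is
\begin{equation}\label{eq:tf}\tag{TF}
\mathcal G(\zeta)=\sum_{j\ge1}w_je^{-j\zeta}=\frac1\zeta+\kappa_p+O(\zeta),
\qquad \kappa_p=\sum_{j\ge1}(w_j-1)-\frac12 .
\end{equation}
At low frequency this is an integrator advanced by $\kappa_p$ rounds. On
\eqref{eq:bil} the poles solve
$1+\gamma_x\gamma_y\omega^2\mathcal G_x\mathcal G_y=0$. To leading order, the
two slow poles have real part
$-\frac12(\kappa_x+\kappa_y)\gamma_x\gamma_y\omega^2$.

\section{Phase Lead of a General Rule}\label{sec:lead}

Lookahead is not time-invariant, so we define the lead in the time domain. The
\emph{clock} of player $p$ is $a^p_t=\sum_{s<t}w^p(t,s)$. It records how far
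the player would have moved under a constant gradient.

\begin{definition}\label{def:lead}
Let $B\ge1$ and let $m\ge1$ be an integer. A pair of rules is
\emph{$(B,m)$-regular} if, for each $p$, there is an $m$-periodic sequence
$b^p_s\ge0$ with mean $1$ such that
\begin{equation}\label{eq:reg}\tag{Reg}
|w^p(t,s)-b^p_s|\le Be^{-(t-s)/m}\qquad(0\le s<t).
\end{equation}
For multiples $0\le t<t'$ of $m$, put
\[
\Lambda_p(t,t')=\sum_{t\le s<t'}b^{\bar p}_s\,a^p_s-\tfrac12(t'^2-t^2).
\]
Player $p$ has \emph{lead at least} $\kappa_p$ if
$\Lambda_p(t,t')\ge\kappa_p(t'-t)-Bm^2$ for all such $t,t'$. It has \emph{lead
at most} $\kappa_p$ if $\Lambda_p(t,t')\le\kappa_p(t'-t)+Bm^2$ for all such
$t,t'$. If both hold, its lead is \emph{exactly} $\kappa_p$.
\end{definition}

Here $b^p_s$ is the weight that gradient $s$ keeps in the long run. The lead
measures how far a player's clock is ahead in the rounds whose gradients the
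opponent keeps. Regular rules with periodic weights have exact leads, for
suitable $B$ and $m$. Table~\ref{tab:leads} gives examples, which are derived
in Appendix~\ref{app:leads}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
Rule & Lead\\\hline
GD & $-\frac12$\\
Heavy ball with momentum $\beta\in(-1,1)$ & $-\frac12-\frac{\beta}{1-\beta}$\\
Optimistic step along $g_t+\nu(g_t-g_{t-1})$ & $\nu-\frac12$\\
Any of the above, with gradients delayed by $d$ rounds & subtract $d$\\
Any of the above, wrapped in Lookahead$(k,\alpha)$
 & add $\frac{(k-1)(1-\alpha)}{2\alpha}$
\end{tabular}
\caption{Leads under simultaneous updates. Alternating updates add $1$ to the
sum of the two leads, when time is counted in iterations.}
\label{tab:leads}
\end{table}

\section{Sum Rule for \ref{eq:cc}: Convergence \& Last-Iterate Rate}

\begin{theorem}[Sum rule]\label{thm:main}
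For every $B\ge1$ there is $c(B)>0$ with the following property. Consider a
$(B,m)$-regular pair of rules and numbers $\kappa_x,\kappa_y$ with
$\kappa=\kappa_x+\kappa_y\ne0$. Assume that
\begin{equation}\label{eq:step}\tag{Step}
L\max(\gamma_x,\gamma_y)\le c(B)\,|\kappa|^3/m^4 .
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that the leads are at least $\kappa_x,\kappa_y$ and
$\kappa>0$. On every game \eqref{eq:cc} and from every $z_0$, the iterates
converge to a saddle point. For all $0\le s\le t$,
\[
\|F(z_t)\|_\Gamma^2\le2\|F(z_s)\|_\Gamma^2,\qquad
\|F(z_t)\|_\Gamma^2\le
\frac{2\,\|z_0-z^\star\|^2_{\Gamma^{-1}}}{\kappa\,(t+1)} .
\]
\item[(ii)] Suppose that the leads are at most $\kappa_x,\kappa_y$ and
$\kappa<0$. On every game \eqref{eq:bil},
\[
\|z_t\|^2_{\Gamma^{-1}}\ge
\tfrac12\exp\!\big(\tfrac12|\kappa|\gamma_x\gamma_y\omega^2t\big)\,
\|z_0\|^2_{\Gamma^{-1}} .
\]
\item[(iii)] Suppose that the leads are exactly $\kappa_x,\kappa_y$ and
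$\kappa>0$. For every $t\ge1/(2\kappa\gamma_x\gamma_yL^2)$ there is a game
\eqref{eq:bil} on which
$\|F(z_t)\|_\Gamma^2\ge\|z_0\|^2_{\Gamma^{-1}}/(11\kappa t)$.
\end{enumerate}
\end{theorem}

\noindent Appendices~\ref{app:ineq} and~\ref{app:main} contain the proof.

\medskip\noindent\textbf{Interpretation.}
Informally, the leads reduce the squared distance to $z^\star$ at a rate
proportional to $\kappa_x\|F^x\|^2+\kappa_y\|F^y\|^2$. The difference
$\|F^y\|^2-\|F^x\|^2$ is the rate of change of $f$, so it averages out. On a
bilinear game, this is the quarter-period phase difference noted
in~\cite{source}.

The last iterate is harder. The leads reduce $\|F\|^2$ at a rate proportional
to $\kappa_y\|\dot F^x\|^2+\kappa_x\|\dot F^y\|^2$, and balancing these two
terms by differentiation would involve third derivatives of $f$. We instead
integrate $\nabla f$ around triangles inscribed in the trajectory. Convexity
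and concavity bound the resulting imbalance by the dissipation of the game
itself, and for long triangles the game can absorb it.

\subsection{Lookahead Convergence Analysis}

\begin{corollary}[Uncoordinated Lookahead]\label{cor:la}
Let both players run Lookahead over GD, with weights $\alpha_p\in(0,1]$ and
cycles of length at most $m$. For integers $1\le k_p\le m$, put
\begin{equation}\label{eq:cond}\tag{CC-Cond}
\kappa=\frac12\Big(\frac{k_x-1}{\alpha_x}+\frac{k_y-1}{\alpha_y}
-k_x-k_y\Big).
\end{equation}
Assume \eqref{eq:step} with $B=e/\min(\alpha_x,\alpha_y)$.
If $\kappa>0$ and every cycle of player $p$ after its first has length at least
$k_p$, then the conclusions of Theorem~\ref{thm:main}(i) hold.
If $\kappa<0$ and every cycle of player $p$ has length at most $k_p$, then the
conclusion of Theorem~\ref{thm:main}(ii) holds.
\end{corollary}

For shared hyperparameters, $\kappa>0$ is exactly \eqref{eq:bg}. Against a GD
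opponent ($k_y=1$) it reads $\alpha_x<(k_x-1)/(k_x+1)$. The corollary holds for
every admissible sequence of cycle lengths. Each player may therefore choose
them from its own observations, for example from a running frequency estimate.

For $\alpha_x=\alpha_y=\frac12$ and constant horizons, the condition is
$k_x+k_y\ge5$. In that case $\kappa\ge m/8$ for $m=\max(k_x,k_y)$, so
\eqref{eq:step} allows steps of order $1/(mL)$. This order cannot be improved
in general. For synchronized players with a common horizon $k\ge5$ and a
common step $\eta$, one cycle on \eqref{eq:bil} has eigenvalues
$\frac12+\frac12(1\pm i\eta\omega)^k$. These exceed $1$ when
$\eta\omega=\tan(2\pi/k)$.

\subsection{Other Optimizers}

By Table~\ref{tab:leads}, each condition below gives convergence on
\eqref{eq:cc} for small steps, with the last-iterate rate of
Theorem~\ref{thm:main}. The strictly reversed inequality gives divergence on
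\eqref{eq:bil}.

\paragraph{Alternating momentum.}
The condition is $\frac{\beta_x}{1-\beta_x}+\frac{\beta_y}{1-\beta_y}<0$. One
of the two momenta may be positive.

\paragraph{Optimism with delays.}
For simultaneous updates, the condition is $\nu_x+\nu_y>1+d_x+d_y$.

\paragraph{Alternating GD and optimism.}
The condition is $\nu>0$. This is the unconstrained, constant-step form of the
primal--dual method in~\cite{apd}, started from rest.

\section{Beyond Two Players}\label{sec:three}

\begin{proposition}\label{prop:three}
Let finitely many players run Lookahead over GD with constant parameters
$(k_p,\alpha_p)$, each on its own block of an operator $F$.
\begin{enumerate}
\item[(i)] Suppose that $\alpha_p<(k_p-1)/k_p$ for every $p$. For small steps,
the iterates converge to a zero of $F$ whenever $F$ is monotone,
$L$-Lipschitz and has a zero.
\item[(ii)] Suppose that there are three players and
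$\alpha_1>(k_1-1)/k_1$. Let all three start a full cycle in round $0$ and use
the same $\gamma_p=\gamma$. There is a bilinear, pairwise zero-sum game on
which, for all small $\gamma$, the iterates are unbounded from almost every
initial point.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:three}. If players 2 and 3 use the same rule,
they can be merged into one block. Hence Theorem~\ref{thm:main}(i) is false for
general monotone operators.

\section{Discussion}

For small steps, the low-frequency responses of two linear rules decide
convergence on all smooth convex--concave games whenever $\kappa\ne0$. They
also fix the worst-case last-iterate rate up to an absolute constant. Lookahead
supplies lead at no cost in gradient evaluations, and it can offset the
momentum or delay of either player.

The constant $c(B)$ from our proof is very small, and we do not determine the
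largest stable step size. The theorem does not address $\kappa=0$, which
includes plain alternating GD. Constraints, gradient noise and nonlinear rules
such as Adam are not covered.

\appendix

\section{Leads of Standard Methods}\label{app:leads}

If $b^x\equiv b^y\equiv1$, then
$\Lambda_p(t,t')=\sum_{t\le s<t'}(a^p_s-s-\frac12)$.

\paragraph{Proof of Corollary~\ref{cor:la}.}
The weights \eqref{eq:la} satisfy \eqref{eq:reg} with $b\equiv1$ and
$B=e/\alpha$, because $w(t,s)=1$ for $t-s\ge m$. The clock is
$a_s=s+(1/\alpha-1)(s-\sigma_s)$. Over a full cycle of length $k'$, the mean of
$s-\sigma_s$ is $(k'-1)/2$.

Any interval consists of full cycles and at most two end pieces of length at
most $m$. The first cycle, if present, is counted as an end piece. If the later
cycles have length at least $k$, then
\[
\sum_{t\le s<t'}(s-\sigma_s)\ge\tfrac{k-1}{2}(t'-t)-m^2 .
\]
The lead is therefore at least
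$(\frac1\alpha-1)\frac{k-1}2-\frac12=\frac12(\frac{k-1}\alpha-k)$. If all
cycles have length at most $k$, the reverse inequality holds with $+m^2$, and
the lead is at most this number. Now apply Theorem~\ref{thm:main}. \qed

\paragraph{Periodic rules.}
If $w(t+m,s+m)=w(t,s)$, then
$a_{t+m}-a_t-m=\sum_{s<m}(w(t+m,s)-b_s)$, which decays exponentially. So
$a_t-t$ converges exponentially fast to a periodic sequence, and
$\Lambda_p(jm,(j+1)m)$ converges exponentially fast to a constant $m\kappa_p$.
After enlarging $B$, the lead is exactly $\kappa_p$.

\paragraph{Table~\ref{tab:leads}.}
A time-invariant rule has $a_t-t=\sum_{j\le t}(w_j-1)$, so its lead is given
by \eqref{eq:tf}. The heavy-ball update
$x_{t+1}=x_t-\gamma(1-\beta)g_t+\beta(x_t-x_{t-1})$ has $w_j=1-\beta^j$.
Optimism has $w_1=1+\nu$ and $w_j=1$ for $j\ge2$. A delay puts $d$ zeros in
front of the sequence $(w_j)$.

Now wrap such a rule in Lookahead, leaving its gradient memory untouched at
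synchronization. With $w(t,s)=0$ for $s\ge t$, the weights become
$w(t,s)+(1/\alpha-1)(w(t,s)-w(\sigma_t,s))$. The clock gains
$(1/\alpha-1)(a_t-a_{\sigma_t})$, whose long-run mean is
$(1/\alpha-1)(k-1)/2$.

\paragraph{Alternation.}
Take two rules with $b\equiv1$. Let $y$ use its gradient at $(x_t,y_t)$, and
let $x$ use its gradient at $(x_t,y_{t+1})$. Regard these points as rounds
$2t$ and $2t+1$, halve the step sizes, and double the weights. Then
$b^y=(2,0,2,0,\dots)$ and $b^x=(0,2,0,2,\dots)$, and
\[
\widetilde\Lambda_x(2t,2t')=4\Lambda_x(t,t'),\qquad
\widetilde\Lambda_y(2t,2t')=4\Lambda_y(t,t')+4(a^y_{t'}-a^y_t).
\]
Since $|a^y_t-t|\le Bm$, the new pair is $(3B,2m)$-regular with leads
$2\kappa_x$ and $2(\kappa_y+1)$.

\section{Inequalities for Convex--Concave Functions}\label{app:ineq}

In this section $f$ is convex--concave with an $h$-Lipschitz gradient. Put
\[
\Pi(z,z')=\ip{F(z')-F(z)}{z'-z}
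\]
and
\[
A(z,z')=f(z')-f(z)-\ip{\nabla_xf(z)}{x'-x}-\ip{\nabla_yf(z')}{y'-y}.
\]
A convex function $\phi$ with an $h$-Lipschitz gradient
satisfies~\cite[Theorem~2.1.5]{nesterov}
\[
\phi(v)-\phi(u)-\ip{\nabla\phi(u)}{v-u}\ge
\tfrac1{2h}\|\nabla\phi(v)-\nabla\phi(u)\|^2 .
\]
Apply this to $f(\cdot,y)$ with $(u,v)=(x,x')$, and to $-f(x',\cdot)$ with
$(u,v)=(y',y)$. Adding the two gives
\begin{equation}\label{eq:corner}
2h\,A(z,z')\ge\|F^x(x',y)-F^x(z)\|^2+\|F^y(x',y)-F^y(z')\|^2 .
\end{equation}
Direct expansion gives
\begin{align}
A(z,z')+A(z',z)&=\Pi(z,z'),\label{eq:sum}\\
A(z,z')-A(z',z)&=2f(z')-2f(z)-\ip{\nabla f(z)+\nabla f(z')}{z'-z}.
\label{eq:diff}
\end{align}
In particular $0\le A\le\Pi$.

\begin{lemma}[Triangles]\label{lem:tri}
For any points $v_0,v_1,v_2$,
\begin{multline*}
\big|\ip{\nabla f(v_1)-\nabla f(v_0)}{v_2-v_1}
-\ip{\nabla f(v_2)-\nabla f(v_1)}{v_1-v_0}\big|\\
\le\Pi(v_0,v_1)+\Pi(v_1,v_2)+\Pi(v_0,v_2).
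\end{multline*}
\end{lemma}
\begin{proof}
The absolute value of \eqref{eq:diff} is at most $\Pi(z,z')$. Sum
\eqref{eq:diff} over the edges $(v_0,v_1)$, $(v_1,v_2)$ and $(v_2,v_0)$. The
values of $f$ cancel. The remaining terms give the stated expression, up to
sign.
\end{proof}

\begin{lemma}[Rectangles]\label{lem:rect}
Given $v_0,v_1$, let $v_a=(x_a,y_a)=(1-a)v_0+av_1$, let
$\bar F_a=(1-a)F(v_0)+aF(v_1)$, and let $\Pi=\Pi(v_0,v_1)$. For all
$a,b\in[0,1]$,
\[
\|F^x(x_a,y_b)-\bar F^x_b\|\le3\sqrt{h\Pi},\qquad
\|F^y(x_a,y_b)-\bar F^y_a\|\le3\sqrt{h\Pi}.
\]
\end{lemma}
\begin{proof}
For every $u$,
\[
0\le(1-a)\Pi(v_0,u)+a\Pi(v_1,u)=\ip{\bar F_a-F(u)}{v_a-u}+a(1-a)\Pi .
\]
Take $d=\bar F_a-F(v_a)$ and $u=v_a+d/(2h)$. Then
$\|F(u)-F(v_a)\|\le\|d\|/2$, so the inner product is at most $-\|d\|^2/(4h)$.
Hence $\|F(v_a)-\bar F_a\|\le\sqrt{h\Pi}$ for every $a\in[0,1]$.

The function $a\mapsto\ip{F(v_a)}{v_1-v_0}$ is nondecreasing, so
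$\Pi(v_a,v_b)\le\Pi$. Apply \eqref{eq:corner} with $z=v_b$ and $z'=v_a$. It
shows that $F^x(x_a,y_b)$ is within $\sqrt{2h\Pi}$ of $F^x(v_b)$, and that
$F^y(x_a,y_b)$ is within $\sqrt{2h\Pi}$ of $F^y(v_a)$. Finally,
$1+\sqrt2\le3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The constants $C$ and those in $O(\cdot)$ depend only on $B$. They may change
from line to line.

\subsection{Blocks and Normalization}

By \eqref{eq:reg} and periodicity of $b^p$, we have $|a^p_t-t|\le2Bm$. Over
one period $[t,t')$, the sum $\sum b^{\bar p}_ss$ differs from
$\frac12(t'^2-t^2)$ by at most $m^2/2$. Thus
$|\Lambda_p(t,t')|\le3Bm(t'-t)$ for all multiples $t<t'$ of $m$.

A lower bound on a lead is therefore at most $3Bm$, and an upper bound is at
least $-3Bm$. Together with the sign of $\kappa$, this gives
$|\kappa_x|,|\kappa_y|\le3Bm$ in all three parts of the theorem.

Let $P$ be the least multiple of $m$ with $P\ge108B^2m^2/|\kappa|$. Then
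$18Bm\le P\le216B^2m^2/|\kappa|$. Set
\[
\lambda=\frac{\kappa}{2P},\qquad
\delta=\frac{\kappa_x-\kappa_y}{2P},\qquad
\mu=\frac{3Bm}{P}.
\]
These satisfy
\begin{equation}\label{eq:mu}
|\lambda|,|\delta|\le\mu\le\tfrac16,\qquad \mu^2\le|\lambda|/6 .
\end{equation}

Replace each $z^p$ by $z^p/\sqrt{P\gamma_p}$. In the new variables $f$ is
convex--concave, both step sizes equal $1/P$, and $F$ is $h$-Lipschitz with
$h=PL\max_p\gamma_p$. The new squared norms of points and gradients equal
$\|z\|^2_{\Gamma^{-1}}/P$ and $P\|g\|_\Gamma^2$ in the old variables. By
\eqref{eq:step},
\begin{equation}\label{eq:h}
h\le\eps^2|\lambda|,\qquad \eps^2=2\cdot216^2B^4c(B).
\end{equation}
We choose $c(B)$ so that $\eps$ is as small as needed below. This happens
finitely many times. We also translate so that $z^\star=0$ and $f(0)=0$.

Split the rounds into blocks $I_n=\{nP,\dots,(n+1)P-1\}$, and define
\[
Z^p_n=z^p_0-\frac1P\sum_{s<nP}b^p_sg^p_s,\qquad
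V_n=Z_n-Z_{n+1},\qquad F_n=F(Z_n),\qquad D_n=F_{n+1}-F_n .
\]
Thus $V^p_n$ is a convex combination of the $g^p_s$ with $s\in I_n$. For
$t\in I_n$, define the local clock $u^p_t=a^p_t/P-n$. It satisfies
$|n+u^p_t-t/P|\le\frac19$. The lead in block $n$ is
\[
\ell^p_n=\frac1P\sum_{s\in I_n}b^{\bar p}_su^p_s-\frac12
=\frac{\Lambda_p(nP,(n+1)P)}{P^2},\qquad |\ell^p_n|\le\mu .
\]
We have $Bm^2/P^2\le|\lambda|/50$. So if the leads are at least
$\kappa_x,\kappa_y$, then
\begin{equation}\label{eq:lead}
\ell^x_n\ge\lambda+\delta-|\lambda|/50,\qquad
\ell^y_n\ge\lambda-\delta-|\lambda|/50 .
\end{equation}
If they are at most $\kappa_x,\kappa_y$, the reverse inequalities hold with
$+|\lambda|/50$.

We measure the variation of the gradients by
\[
o_n=\max\Big\{\|D_n\|,\ \max_{s\in I_n}\|g_s-F_n\|\Big\},\qquad
\bar o_n=\sum_{j=0}^ne^{-(n-j)}o_j,\qquad \bar o_{-1}=0 .
\]

\begin{lemma}[Slow variation]\label{lem:slow}
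For $n\ge0$ and $t\in I_n$,
\[
z^p_t=Z^p_n-u^p_tF^p_n+O(\bar o_n),\qquad V_n=F_n+O(o_n),\qquad
\bar o_n=O(h\|F_n\|).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:rule} and the definition of the clock,
\[
z^p_t-Z^p_n+u^p_tF^p_n
=-\frac1P\sum_{s<t}\big(w^p(t,s)-\mathbf 1_{s<nP}\,b^p_s\big)(g^p_s-F^p_n).
\]
By \eqref{eq:reg}, the coefficients with $s\in I_j$, including the factor
$1/P$, have absolute sum $O(e^{-(n-j)})$. For such $s$ we have
$\|g_s-F_n\|\le2\sum_{i=j}^no_i$. Summing over $j$ proves the first claim. The
second holds because $V_n^p$ is a convex combination.

These two claims and Lipschitz continuity give
$o_n\le C_1h(\|F_n\|+\bar o_n)$ for some $C_1=C_1(B)$. Hence
\[
(1-C_1h)\,\bar o_n\le C_1h\|F_n\|+e^{-1}\bar o_{n-1}.
\]
Assume $C_1h\le\frac1{20}$. We show by induction that
$\bar o_n\le4C_1h\|F_n\|$. For $n=0$ this follows from the display. If it holds
at $n-1$, then $\|D_{n-1}\|\le\frac15\|F_{n-1}\|$, so
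$\|F_{n-1}\|\le\frac54\|F_n\|$. The display then gives
$\bar o_n\le\frac{20}{19}(1+5/e)C_1h\|F_n\|\le4C_1h\|F_n\|$.
\end{proof}

In particular, $V_n$, $F_{n\pm1}$ and $g_t$ for $t\in I_n$ all equal
$F_n+O(h\|F_n\|)$.

\subsection{Distance to the Saddle Point}

Define $\cE_n=\frac12\|Z_n\|^2-\delta f(Z_n)$. Since
$|f(z)|\le\frac h2\|z\|^2$, we have $\cE_n=(\frac12+O(h))\|Z_n\|^2$.

\begin{lemma}\label{lem:energy}
If the leads are at least $\kappa_x,\kappa_y$, then
\[
\cE_{n+1}-\cE_n\le-(\lambda-|\lambda|/10)\|F_n\|^2 .
\]
If the leads are at most $\kappa_x,\kappa_y$ and the game is \eqref{eq:bil},
then
\[
\cE_{n+1}-\cE_n\ge-(\lambda+|\lambda|/10)\|F_n\|^2 .
\]
\end{lemma}
\begin{proof}
Convexity, concavity and $f(0,y)\le0\le f(x,0)$ give
\begin{equation}\label{eq:star}
\ip{g^x_s}{x_s}\ge f(z_s),\qquad \ip{g^y_s}{y_s}\ge-f(z_s).
\end{equation}
In the rest of this proof, $\simeq$ and $\gtrsim$ allow an additive error
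$O(h\|F_n\|^2)$. For $s\in I_n$, Lemma~\ref{lem:slow} and smoothness give
\[
f(z_s)\simeq f(Z_n)-u^x_s\|F^x_n\|^2+u^y_s\|F^y_n\|^2,\qquad
\ip{g^p_s}{Z^p_n-z^p_s}\simeq u^p_s\|F^p_n\|^2 .
\]
Combining these with \eqref{eq:star},
\[
\ip{g^x_s}{Z^x_n}\gtrsim f(Z_n)+u^y_s\|F^y_n\|^2,\qquad
\ip{g^y_s}{Z^y_n}\gtrsim-f(Z_n)+u^x_s\|F^x_n\|^2 .
\]
Average the first with the weights $b^x_s/P$ and the second with the weights
$b^y_s/P$, and add. Since $\|V_n\|^2\simeq\|F_n\|^2$,
\[
\tfrac12\|Z_n\|^2-\tfrac12\|Z_{n+1}\|^2
=\ip{V_n}{Z_n}-\tfrac12\|V_n\|^2
\gtrsim\ell^x_n\|F^x_n\|^2+\ell^y_n\|F^y_n\|^2 .
\]
Also $f(Z_n)-f(Z_{n+1})\simeq\|F^x_n\|^2-\|F^y_n\|^2$. Therefore
\[
\cE_n-\cE_{n+1}\gtrsim
(\ell^x_n-\delta)\|F^x_n\|^2+(\ell^y_n+\delta)\|F^y_n\|^2 .
\]
The first claim follows from \eqref{eq:h} and \eqref{eq:lead}. On
\eqref{eq:bil}, both parts of \eqref{eq:star} are equalities, so each
$\gtrsim$ becomes $\simeq$. The reverse of \eqref{eq:lead} gives the second
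claim.
\end{proof}

\subsection{Second-Order Expansion of a Block}

Define the nonnegative quantities
\[
\pi_n=\Pi(Z_n,Z_{n+1})=-\ip{D_n}{V_n},\qquad q_n=\Pi(Z_{n-1},Z_{n+1}),
\]
\[
r_n=\sqrt{hq_n}+\sqrt{hq_{n+1}}+h\,\bar o_{n+1},
\]
the last two for $n\ge1$. Let $K_n=\diag(\ell^y_nI,\ell^x_nI)$, so that each
block carries the lead of the opponent.

\begin{lemma}\label{lem:normal}
For $n\ge1$,
\[
D_n-D_{n-1}=O(r_n),\qquad
V_n=F_n+(\tfrac12I+K_n)D_n+O(r_n),\qquad
o_n=O(\|D_n\|+r_n).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:slow} gives
\begin{equation}\label{eq:lineZ}
Z_i=Z_n-(i-n)F_n+O(\bar o_{n+1})\qquad(n-1\le i\le n+2).
\end{equation}
Let $j\in\{n,n+1\}$. By \eqref{eq:lineZ}, the point $Z_j$ lies within
$O(\bar o_{n+1})$ of the midpoint of $Z_{j-1}$ and $Z_{j+1}$.
Lemma~\ref{lem:rect} with $a=b=\frac12$ and Lipschitz continuity give
$F_{j-1}-2F_j+F_{j+1}=O(r_n)$. This proves the first claim, and also
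\begin{equation}\label{eq:lineF}
F_i=F_n+(i-n)D_n+O(r_n)\qquad(n-1\le i\le n+2).
\end{equation}

Fix $t\in I_n$, and let $j\in\{n,n+1\}$ be nearest to $t/P$. Both numbers
$n+u^p_t$ lie in $[j-1,j+1]$. Apply Lemma~\ref{lem:rect} with
\[
v_0=Z_{j-1},\quad v_1=Z_{j+1},\quad
a=\tfrac12(n+u^x_t-j+1),\quad b=\tfrac12(n+u^y_t-j+1).
\]
By \eqref{eq:lineZ} and Lemma~\ref{lem:slow}, the point $(x_a,y_b)$ of that
lemma lies within $O(\bar o_{n+1})$ of $z_t$. Using \eqref{eq:lineF} to
evaluate $\bar F_a$ and $\bar F_b$, we get
\[
g^x_t=F^x_n+u^y_tD^x_n+O(r_n),\qquad g^y_t=F^y_n+u^x_tD^y_n+O(r_n).
\]
This proves the third claim. Averaging with the weights $b^x_t/P$ and
$b^y_t/P$ proves the second.
\end{proof}

\subsection{The Gradient Norm Is Almost Monotone}

\begin{lemma}\label{lem:mono}
Under the assumptions of Theorem~\ref{thm:main}(i),
$\|F_N\|^2\le(1+C\eps)\|F_M\|^2$ for all $0\le M\le N$.
\end{lemma}
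\begin{proof}
By Lemma~\ref{lem:slow} we may assume $M\ge2$. All sums below run over
$M\le n\le N$. Put $\Phi=\|F_M\|^2+\|F_N\|^2$ and $\rho_n=r_{n-1}+r_n$, and
\[
S_\pi=\sum\pi_n,\qquad S_q=\sum q_n,\qquad
S_D=\sum\|D_n\|^2,\qquad S_\rho=\sum\rho_n^2 .
\]
Lemma~\ref{lem:slow} gives $\pi_n,q_n=O(h\|F_n\|^2)$ and
$\bar o_n,r_n=O(h\|F_n\|)$. So shifting the index by one changes a sum of
$\pi_n$ or $q_n$ by $O(h\Phi)$, and a sum of $\bar o_n^2$ or $r_n^2$ by
$O(h^2\Phi)$.

\emph{Step 1: the errors.}
We have $\bar o_n^2\le2o_n^2+2e^{-2}\bar o_{n-1}^2$ and $2e^{-2}<1$. With
Lemma~\ref{lem:normal}, this gives
$\sum\bar o_n^2\le C(S_D+S_\rho+h^2\Phi)$. Insert this bound in the definition
of $r_n$, and absorb the term $Ch^2S_\rho$ on the left:
\[
S_\rho\le Ch\,(S_q+hS_D+h\Phi).
\]
Set $\Delta=\sqrt{S_DS_\rho}+S_\rho+h\Phi$. From
$\sqrt{S_DS_\rho}\le\eps\lambda S_D+S_\rho/(\eps\lambda)$ and \eqref{eq:h},
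\begin{equation}\label{eq:err}
\Delta\le C\eps\,(S_q+\lambda S_D+\Phi).
\end{equation}

\emph{Step 2: energy balance.}
By Lemma~\ref{lem:normal},
\[
\pi_n=\tfrac12\|F_n\|^2-\tfrac12\|F_{n+1}\|^2-\ip{D_n}{K_nD_n}
+O(\|D_n\|r_n).
\]
Let $\Sigma=\diag(I,-I)$ and $S_\Sigma=\sum\ip{\Sigma D_n}{D_n}$. By
\eqref{eq:lead}, $K_n\succeq\frac{49}{50}\lambda I-\delta\Sigma$. Summing
gives
\begin{equation}\label{eq:bal}
\tfrac12\|F_M\|^2-\tfrac12\|F_N\|^2
\ge S_\pi+\tfrac{49}{50}\lambda S_D-\mu|S_\Sigma|-C\Delta .
\end{equation}

\emph{Step 3: the long side of a triangle.}
Subtract the expansions of $V_n$ and $V_{n-1}$, and use
$D_{n-1}=D_n+O(r_n)$. This gives
\begin{equation}\label{eq:dV}
V_n-V_{n-1}=D_n+(K_n-K_{n-1})D_n+O(\rho_n).
\end{equation}
Expanding $q_n=-\ip{D_{n-1}+D_n}{V_{n-1}+V_n}$ gives the identity
\[
q_n=2\pi_{n-1}+2\pi_n+\ip{D_n-D_{n-1}}{V_n-V_{n-1}} .
\]
The last term is $O(\rho_n\|D_n\|+\rho_n^2)$. Hence
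\begin{equation}\label{eq:q}
S_q=4S_\pi+O(\Delta).
\end{equation}

\emph{Step 4: balance between the players.}
We have $\nabla f=\Sigma F$. Lemma~\ref{lem:tri}, applied to
$Z_{n-1},Z_n,Z_{n+1}$, says that
\[
\tau_n=\ip{\Sigma D_{n-1}}{V_n}-\ip{\Sigma D_n}{V_{n-1}}
\qquad\text{satisfies}\qquad |\tau_n|\le\pi_{n-1}+\pi_n+q_n .
\]
By \eqref{eq:q}, $|\sum\tau_n|\le6S_\pi+C\Delta$. Put
$\chi_n=\ip{\Sigma D_n}{V_n}$, which is $O(h\|F_n\|^2)$. Then
\[
\tau_n=\chi_{n-1}-\chi_n+\ip{\Sigma(D_{n-1}+D_n)}{V_n-V_{n-1}} .
\]
The $\chi$ terms telescope. By \eqref{eq:dV} and $\|K_n-K_{n-1}\|\le2\mu$, we
obtain $|\sum\tau_n-2S_\Sigma|\le4\mu S_D+C\Delta$. Therefore
\begin{equation}\label{eq:equi}
|S_\Sigma|\le3S_\pi+2\mu S_D+C\Delta .
\end{equation}

\emph{Step 5: conclusion.}
By \eqref{eq:mu}, $3\mu\le\frac12$ and $2\mu^2\le\lambda/3$. Insert
\eqref{eq:equi} in \eqref{eq:bal}, and then use \eqref{eq:q}:
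\[
\tfrac12\|F_M\|^2-\tfrac12\|F_N\|^2
\ge\tfrac12(S_\pi+\lambda S_D)-C\Delta
\ge\tfrac18(S_q+\lambda S_D)-C\Delta .
\]
For small $\eps$, \eqref{eq:err} shows that the right side is at least
$-C\eps\Phi$. Rearranging proves the lemma.
\end{proof}

\subsection{End of the Proof}

\paragraph{Part (i).}
Lemmas~\ref{lem:slow} and~\ref{lem:mono} give
$\|g_t\|^2\le(1+C\eps)\|g_s\|^2$ for $s\le t$, which is the first bound. For
$t\in I_N$, Lemma~\ref{lem:energy} and $\cE_{N+1}\ge0$ give
\[
(N+1)\|g_t\|^2\le(1+C\eps)\sum_{n=0}^N\|F_n\|^2
\le\frac{(1+C\eps)\,\cE_0}{0.9\lambda}
\le\frac{\|z_0\|^2}{\lambda}.
\]
Since $(N+1)P\ge t+1$, we get $\|g_t\|^2\le2P^2\|z_0\|^2/(\kappa(t+1))$. In
the original variables, this is the second bound.

Lemma~\ref{lem:energy} also shows that $(Z_n)$ is bounded and that $F_n\to0$.
So $(Z_n)$ has a cluster point, which is a saddle point. Take this point as
$z^\star$. Then $\cE_n$ is nonincreasing and tends to $0$ along a subsequence,
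so $Z_n\to z^\star$. By Lemma~\ref{lem:slow}, $z_t\to z^\star$.

\paragraph{Parts (ii) and (iii).}
After normalization, \eqref{eq:bil} has coefficient
$\tilde\omega=P\omega\sqrt{\gamma_x\gamma_y}\le h$, and
$\|F_n\|^2=(2+O(h))\tilde\omega^2\cE_n$. Put
$\theta=|\kappa|\gamma_x\gamma_y\omega^2$. Then
$\theta P=2|\lambda|\tilde\omega^2\le h^2$. For $t\in I_n$,
Lemma~\ref{lem:slow} gives $\|z_t\|^2=(2+O(h))\cE_n$.

If $\kappa<0$, the second claim of Lemma~\ref{lem:energy} gives
$\cE_{n+1}\ge e^{\theta P/2}\cE_n$. This proves (ii).

If $\kappa>0$, it gives $\cE_{n+1}\ge e^{-2\theta P}\cE_n$. In the original
variables,
\[
\|F(z_t)\|_\Gamma^2=\frac{\theta}{\kappa}\|z_t\|^2_{\Gamma^{-1}}
\ge\frac{\theta e^{-2\theta t}}{2\kappa}\|z_0\|^2_{\Gamma^{-1}} .
\]
The assumption on $t$ lets us choose $\omega\le L$ with $\theta=1/(2t)$. Since
$4e<11$, this proves (iii). \qed

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

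Let $\kappa_p=\frac12(\frac{k_p-1}{\alpha_p}-k_p)$. All long-run weights equal
$1$. By Appendix~\ref{app:leads}, player $p$ has lead exactly $\kappa_p$.
Constants may now depend on all the rules.

\paragraph{Part (i).}
Use the blocks and normalization of Appendix~\ref{app:main}, with $P$ so large
that $\ell^p_n\ge\kappa_p/(2P)>0$ for all $p$ and $n$. Lemma~\ref{lem:slow}
uses only \eqref{eq:reg} and Lipschitz continuity, so it holds for any number
of players. Place a zero of $F$ at the origin. Monotonicity gives
$\ip{g_s}{z_s}\ge0$, and hence
\begin{align*}
\tfrac12\|Z_n\|^2-\tfrac12\|Z_{n+1}\|^2
&\ge\frac1P\sum_{s\in I_n}\ip{g_s}{Z_n-z_s}-\tfrac12\|V_n\|^2\\
&\ge\sum_p(\ell^p_n-Ch)\|F^p_n\|^2 .
\end{align*}
For small $h$, the distance to every zero of $F$ is nonincreasing and
$F_n\to0$. Convergence follows as in Theorem~\ref{thm:main}(i).

\paragraph{Part (ii).}
Give each player the space $\R^2\cong\mathbb C$, and let $F(z)=iHz$ with
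\[
H=\begin{pmatrix}0&\epsilon&\epsilon\\ \epsilon&0&1\\ \epsilon&1&0\end{pmatrix}.
\]
The loss of player $p$ is $\sum_qH_{pq}\ip{z^p}{iz^q}$, where the inner product
is the real one. This game is pairwise zero-sum.

At $\epsilon=0$ the eigenvalues of $H$ are $0$ and $\pm1$, and in general
$\det H=2\epsilon^2$. So for small $\epsilon>0$ there is a simple eigenvalue
$\omega\ne0$ whose real unit eigenvector $\xi$ is close to $(1,0,0)$. Let
$K=\diag(\kappa_1,\kappa_2,\kappa_3)$. Since $\kappa_1<0$, we can fix
$\epsilon$ so that $\xi^\top K\xi<0$.

Let $P$ be a common multiple of the horizons. For $s<P$ we have
$z^p_s=z^p_0-\gamma a^p_s(iHz_0)^p+O(\gamma^2\|z_0\|)$, and
$\sum_{s<P}a^p_s=P^2/2+\kappa_pP$. Thus $z_{(n+1)P}=Tz_{nP}$ with
\[
T=I-i\gamma PH-\gamma^2H\big(\tfrac{P^2}2I+PK\big)H+O(\gamma^3).
\]
Apply first-order perturbation of a simple eigenvalue to $(T-I)/\gamma$. It
shows that $T$ has the eigenvalue
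\[
1-i\gamma P\omega-\gamma^2\omega^2\big(\tfrac{P^2}{2}+P\,\xi^\top K\xi\big)
+O(\gamma^3).
\]
Its squared modulus is $1-2\gamma^2\omega^2P\,\xi^\top K\xi+O(\gamma^3)$,
which exceeds $1$ for small $\gamma$. The initial points with bounded orbits
therefore lie in a proper subspace. \qed

\end{document}
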